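# Sparse, Orthogonal and Nearly Uncorrelated Components Exist for Every Covariance Matrix, at an Exponential Worst-Case Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard principal components have orthogonal loading vectors, are uncorrelated, and lose the least information. We determine how sparse the loadings can be if the first property is kept exactly and the other two approximately. Explained variance is measured in the least squares sense. We show that every covariance matrix admits orthonormal loading vectors, with at most $K(\varepsilon,\delta)$ nonzero entries each, whose components have pairwise correlations at most $\delta$ and explain a fraction $1-\varepsilon$ of the total variance. The number $K(\varepsilon,\delta)$ does not depend on the dimension, the rank or the condition number. Moreover, $O(r/\varepsilon^3)$ such components come within $\varepsilon$ of the fraction explained by $r$ principal components, and order $r/\varepsilon$ components can be necessary. For fixed $\varepsilon$, the smallest possible $K$ is $\exp(\delta^{-2+o(1)})$ as $\delta\to0$. For the matrices that give this lower bound, $8\delta^{-3}$ nonzero entries suffice once the loading vectors may have inner products of size $\delta$.

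## 1 Introduction

Principal component analysis (PCA) replaces $p$ random variables by linear combinations of them. Three properties account for its usefulness:

1. the components predict the original variables as well as any equal number of linear combinations can;
2. the components are uncorrelated;
3. the loading vectors are orthogonal.

A principal component usually involves all $p$ variables. Sparse PCA looks for components that involve only a few.

Many sparse PCA methods, such as that of Zou, Hastie and Tibshirani [18], give up properties 2 and 3. Jolliffe [12] observed that even a rotation of the principal components sacrifices one of the two. Lu and Zhang [14] proposed to keep all three as far as possible. Their formulation imposes exact orthogonality and bounds the covariance of each pair of components. Their experiments on the Pitprops data suggested that six highly sparse, nearly uncorrelated components with orthogonal loadings cannot explain most of the variance of those data. This raises a question that precedes any algorithm: are these requirements compatible for general data, and at what sparsity?

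Later work has concentrated on computation. Orthogonal sparse loadings are treated by Benidis et al. [3], Cory-Wright and Pauphilet [6], and Del Pia and Zhou [8]. The software in [7] enforces either orthogonality or zero correlation. Merola [16] computes sparse components under the least squares criterion of property 1.

The closest existence result that we know is due to Magdon-Ismail and Boutsidis [15]. They construct $r$ loading vectors on a common set of $O(r/\varepsilon)$ variables, with least squares error within a factor $1+\varepsilon$ of that of PCA. A change of basis makes these loadings orthonormal and their components uncorrelated. The sparsity grows with $r$, however. When explaining most of the variance takes a number of components comparable to $p$, this gives no sparsity at all.

In this paper we show that the requirements are always compatible, with a sparsity that depends only on the two tolerances (Theorem 2.1). To achieve this we allow more components than PCA uses, which is unavoidable (Proposition 4.4). We also determine the dependence on the correlation tolerance $\delta$, up to logarithmic factors in the exponent. It is exponential in $\delta^{-2}$, and in our hard instances the cause is exact orthogonality (Theorem 2.2).

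The construction borrows three ideas. Variables are sampled in proportion to their variances, as in Frieze, Kannan and Vempala [9]. Correlated pairs are separated by Jacobi rotations, as in treelets [13] and the sparse matrix transform [5]. Our analysis of this step is reminiscent of polarization [2]. Finally, a few large vectors are spread over many small ones, in the spirit of Olevskii's absorption method (see [4]).

Section 2 formulates the problem and states the main results. Section 3 gives the construction, and Section 4 proves the lower bounds. Section 5 discusses what remains open.

### 1.1 Notation

The symbols $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ denote the Euclidean, $\ell_1$ and Frobenius norms, and $e_i$ is the $i$th coordinate vector. A vector is *$K$-sparse* if it has at most $K$ nonzero entries. For nonzero vectors, $\cos(x,y)=x^Ty/(\|x\|\|y\|)$. Logarithms are natural, and $c,C$ denote positive absolute constants.

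For a list of vectors $b=(b_1,\dots,b_n)$ and a subspace $F$, put
$$
e(b,F)=\sum_i\operatorname{dist}(b_i,F)^2 .
$$
For an orthogonal $n\times n$ matrix $U$, the list $bU$ has $i$th vector $\sum_jU_{ji}b_j$. Orthogonal invariance of the Frobenius norm gives
$$
e(bU,F)=e(b,F). \tag{1}
$$
Taking $F=\{0\}$ shows that the sum of squared lengths is also preserved.

## 2 Formulation and main results

Let $\xi\in\mathbb R^p$ be a centered random vector with covariance matrix $\Sigma\ne0$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. The matrix may be singular, so sample covariance matrices are included. A loading matrix $V=[V_1,\dots,V_N]$ defines the components $V_i^T\xi$.

We call $V$ **$(K,\delta)$-admissible** if $V^TV=I$, every column is $K$-sparse, every component has positive variance, and
$$
|V_i^T\Sigma V_j|\le\delta\,(V_i^T\Sigma V_i)^{1/2}(V_j^T\Sigma V_j)^{1/2}\qquad(i\ne j).
$$
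Thus $\delta$ bounds the maximum correlation, which is the quantity reported in the experiments of [14].

The **explained fraction of variance** is
$$
\operatorname{ev}(V)=1-\frac{\min_W\mathbb E\|\xi-WV^T\xi\|^2}{\operatorname{Tr}\Sigma}
=\frac{\operatorname{Tr}\big((V^T\Sigma V)^{+}V^T\Sigma^2V\big)}{\operatorname{Tr}\Sigma}, \tag{2}
$$
where $+$ denotes the pseudoinverse. This is the least squares criterion of [15, 16]. It never counts shared variance twice. Its maximum over matrices with $r$ columns is attained by PCA and equals
$$
\operatorname{ev}_r=(\lambda_1+\dots+\lambda_r)/\operatorname{Tr}\Sigma .
$$

**Theorem 2.1.** *Let $0<\varepsilon,\delta\le1/2$ and*
$$
K=\exp\Big(\frac{C\log^2(1/(\varepsilon\delta))}{\varepsilon^2\delta^2}\Big).
$$
*For every nonzero $p\times p$ covariance matrix and every $1\le r\le p$, there is a $(K,\delta)$-admissible matrix $V$ with at most $Cr/\varepsilon^3$ columns such that*
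$$
\operatorname{ev}(V)\ge\operatorname{ev}_r-\varepsilon .
$$
*In particular, $r=p$ gives $\operatorname{ev}(V)\ge1-\varepsilon$.*

**Theorem 2.2.** *For every $0<\alpha<1/2$ there is $\delta_0>0$ with the following property. If $0<\delta\le\delta_0$ and $p$ is sufficiently large in terms of $\alpha$ and $\delta$, then some $p\times p$ correlation matrix satisfies both statements below.*

*(a) Every $(K,\delta)$-admissible matrix $V$ with*
$$
K\le\exp\Big(\frac{c\,\alpha^3}{\delta^2\log(1/\delta)}\Big)
$$
*has $\operatorname{ev}(V)<2\alpha$, whatever its number of columns.*

*(b) There is a matrix $V$ with $8\delta^{-3}$-sparse unit columns such that $|V_i^TV_j|\le\delta$ for $i\ne j$, all pairwise correlations are at most $\delta$ in absolute value, and $\operatorname{ev}(V)\ge1-2\alpha$.*

Let $K^*(\varepsilon,\delta)$ be the least $K$ such that every nonzero covariance matrix has a $(K,\delta)$-admissible $V$ with $\operatorname{ev}(V)\ge1-\varepsilon$. Theorem 2.1, together with Theorem 2.2 for $\alpha=(1-\varepsilon)/2$, shows that for each fixed $0<\varepsilon<1$,
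$$
K^*(\varepsilon,\delta)=\exp\big(\delta^{-2+o(1)}\big)\qquad(\delta\to0).
$$

**Remark 2.3.** The adjusted variance of [14] is at most $\operatorname{Tr}(V^T\Sigma V)$. For orthonormal $V$, the choice $W=V$ in (2) gives $\operatorname{Tr}(V^T\Sigma V)\le\operatorname{ev}(V)\operatorname{Tr}\Sigma$. Hence Theorem 2.2(a) also holds for these two measures.

Theorem 2.1 cannot hold for them. If all variables are equal and have variance one, an admissible matrix has a single column, whose component has variance at most $K$ out of a total of $p$. That component nevertheless determines every variable.

The proofs use a geometric description. Write $\Sigma=A^TA$, and let $a_1,\dots,a_p$ be the columns of $A$. The component with loading $v$ is represented by $Av$. Variances become squared lengths, correlations become cosines, and
$$
\operatorname{ev}(V)=1-e(a,F)/\operatorname{Tr}\Sigma,\qquad F=\operatorname{span}(AV_1,\dots,AV_N). \tag{3}
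$$

## 3 Construction of the components

The construction has three stages. Subsection 3.1 selects a set of variables that represents the data and is not close to having very low rank. Subsection 3.2 decorrelates them, except for a few components of large variance. Subsection 3.3 removes these exceptions while retaining their information.

### 3.1 Selection of variables

Importance sampling rescales the variables, whereas our loading vectors must have unit length. We obtain the rescaling by mixing each sampled variable with a spare variable of smaller variance.

**Lemma 3.1.** *Let $\operatorname{Tr}\Sigma=1$, $0<\varepsilon\le1/2$, $\eta=\varepsilon/16$ and $\tau=\eta^2/5$. There are $n\le6r/\eta^3$ unit vectors $w_i$, $2$-sparse and with disjoint supports, such that the vectors $b_i=Aw_i$ are not all zero and have the following property. Every subspace $F$ with*
$$
e(b,F)\le\tau\sum_i\|b_i\|^2 \tag{4}
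$$
*satisfies $\dim F\ge\tau^2n$ and $e(a,F)\le1-\operatorname{ev}_r+\varepsilon$.*

*Proof.* We may ignore variables of variance zero. Put $R_k=\sum_{i>k}\lambda_i$. Let $q$ be the minimum of $r$ and the least $k$ with $R_k\le8\eta$. Then $q\ge1$ and
$$
R_{q-1}>8\eta,\qquad R_q\le R_r+8\eta . \tag{5}
$$
Set $m=\lceil q/\eta^2\rceil$ and $B=\sum_ja_ja_j^T$. The matrices $B$ and $\Sigma$ have the same nonzero eigenvalues. We use the Hilbert norm
$$
\|D\|_\circ^2=\|D\|_F^2+(\operatorname{Tr}D)^2
$$
on square matrices.

We first find $n\le3m/\eta$ loadings $w_i$, vectors $c_i$, and a number $\kappa>0$ such that
$$
B=\kappa^{-1}\sum_ib_ic_i^T+D+Z, \tag{6}
$$
where
$$
\sum_i\|b_i\|^2\le10\kappa^2,\quad \sum_i\|c_i\|^2\le2,\quad \|D\|_\circ\le\frac5{\sqrt m},\quad Z\succeq0,\quad \operatorname{Tr}Z\le\eta. \tag{7}
$$
If $p\le3m/\eta$, take $w_i=e_i$, $c_i=a_i$, $\kappa=1$ and $D=Z=0$.

Otherwise, let $J_0$ index the $3m$ shortest vectors $a_j$, and let $J$ index the others. Put $Z=\sum_{l\in J_0}a_la_l^T$, so that $\operatorname{Tr}Z\le3m/p\le\eta$. For $j\in J$, define
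$$
\pi_j=\min\{1,m\|a_j\|^2\},\qquad c_j=a_j/\sqrt{\pi_j},
$$
and let $\kappa^2=\min_{j\in J}\pi_j$. For $l\in J_0$ we have $\|a_l\|^2\le\min_{j\in J}\|a_j\|^2\le1/|J|\le1/m$. Hence $\|a_l\|^2\le\kappa^2/m$.

Include each $j\in J$ in a set $S$ independently with probability $\pi_j$, and put
$$
D_0=\sum_{j\in J}a_ja_j^T-\sum_{j\in S}c_jc_j^T .
$$
Then $\mathbb E|S|\le m$ and
$$
\mathbb E\|D_0\|_\circ^2=\sum_{j\in J}\frac{1-\pi_j}{\pi_j}\,2\|a_j\|^4\le\frac2m .
$$
By Markov's inequality we can fix $S$ with $|S|\le3m$ and $\|D_0\|_\circ^2\le6/m$. Taking traces gives $\sum_{j\in S}\|c_j\|^2\le2$.

Assign distinct indices $l(j)\in J_0$ to the elements of $S$. With $\theta_j=\kappa/\sqrt{\pi_j}\le1$ and signs $s_j$, set
$$
w_j=\theta_je_j+s_j\sqrt{1-\theta_j^2}\,e_{l(j)} .
$$
Then $b_j=\kappa(c_j+s_jz_j)$, where $z_j$ does not depend on the signs and $\|z_j\|^2\le1/m$. Thus $\sum\|b_j\|^2\le2\kappa^2(2+3)$. For independent uniform signs,
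$$
\mathbb E\Big\|\sum_{j\in S}s_jz_jc_j^T\Big\|_\circ^2\le2\sum_{j\in S}\|z_j\|^2\|c_j\|^2\le\frac4m .
$$
Fix signs that achieve this bound and put $D=D_0-\sum s_jz_jc_j^T$. Since $\sqrt6+2<5$, relations (6) and (7) hold.

Now let $F$ satisfy (4), and let $Q$ be the orthogonal projector onto $F^\perp$. Then $\sum\|Qb_i\|^2\le2\eta^2\kappa^2$. For any orthogonal projector $P$, relations (6), (7) and the Cauchy–Schwarz inequality give
$$
\operatorname{Tr}(QBP)\le2\eta+|\operatorname{Tr}(QDP)|+\eta . \tag{8}
$$
If $\dim F\le q-1$, then
$$
|\operatorname{Tr}(QD)|\le|\operatorname{Tr}D|+\sqrt{q-1}\,\|D\|_F\le\sqrt q\,\|D\|_\circ\le5\eta .
$$
Taking $P=I$ in (8) would give $R_{q-1}\le\operatorname{Tr}(QB)\le8\eta$, contrary to (5). Therefore $\dim F\ge q$. In particular $F=\{0\}$ violates (4), so the $b_i$ are not all zero. Since $n\le3m/\eta\le6q/\eta^3$, we also have $q\ge\tau^2n$.

Finally, let $P$ project onto $q$ leading eigenvectors of $B$. Then $|\operatorname{Tr}(QDP)|\le\sqrt q\|D\|_F\le5\eta$, and $B(I-P)$ is positive semidefinite with trace $R_q$. By (8) and (5),
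$$
e(a,F)=\operatorname{Tr}(QB)\le8\eta+R_q\le R_r+\varepsilon .\qquad∎
$$

### 3.2 Jacobi rotations in rounds

Fix thresholds $0<\mu\le1\le\Lambda$ and a tolerance $0<\sigma<1$, and put $L=\lceil\Lambda/\mu\rceil$. For a current list $b$, write $x_i=\|b_i\|^2$. Call an index *moderate* if $\mu\le x_i\le\Lambda$.

**One round of rotations:**

0) Declare every index $i$ open, and give it the group $\{i\}$.

1) Choose distinct open moderate indices $i,j$ with $x_i\ge x_j$ and $|\cos(b_i,b_j)|>\sigma$. If there are none, end the round.

2) Record $x_j$ as the *weight* of this step. Apply an orthogonal $2\times2$ transformation that makes $b_i$ and $b_j$ orthogonal, leaving the longer vector at index $i$.

3) Merge the group of $j$ into that of $i$, and close $j$. If the merged group has more than $L$ elements, close $i$ as well. Go to step 1).

**end**

Each step closes an index, so a round ends after at most $n$ steps. The groups let one long vector interact with many short ones while keeping the supports under control.

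**Lemma 3.2.** *Suppose that $\sum_{i=1}^n\|b_i\|^2=n$, and let*
$$
T=\Big\lceil\frac{2(1+\log(2\Lambda))}{\mu\sigma^2}\Big\rceil .
$$
*There are an orthogonal matrix $U$ with $(2L)^T$-sparse columns and a partition of the indices into sets $\mathcal G,\mathcal H,\mathcal O$ such that $b'=bU$ satisfies:*

*(a) $\|b_i'\|^2\ge\mu$ for $i\in\mathcal G$, and $|\cos(b_i',b_j')|\le\sigma$ for distinct $i,j\in\mathcal G$;*

*(b) $\|b_i'\|^2>\Lambda$ for $i\in\mathcal H$;*

*(c) $\sum_{i\in\mathcal O}\|b_i'\|^2\le3\mu n$.*

*Proof.* Perform rounds until one has total weight $W\le\mu n$, and stop at the end of that round.

We first bound the number of rounds. Consider a step with squared lengths $x\ge y$ and cosine $\rho$. The new squared lengths are the eigenvalues $x+t$ and $y-t$ of the Gram matrix, where $0\le t\le y$. Comparing determinants gives $t(x-y+t)=\rho^2xy$. With $0\log0=0$, the sum $\sum x_i\log x_i$ increases by
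$$
\int_0^t\log\frac{x+u}{y-u}\,du\ \ge\ \int_0^t\frac{x-y+2u}{2x}\,du\ =\ \frac{\rho^2y}{2}. \tag{9}
$$
Here we used $\log z\ge1-1/z$ and $x+u\le2x$.

An index with $x_i>\Lambda$ is never rotated. Restrict the sum to the indices with $x_i\le\Lambda$ initially. These always satisfy $x_i\le2\Lambda$, so the restricted sum stays between $-n/\mathrm e$ and $n\log(2\Lambda)$. By (9), every round except the last increases it by at least $\sigma^2\mu n/2$. Hence there are at most $T$ rounds.

An open index has a group of at most $L$ elements. Every vector produced in a round is therefore a combination of at most $2L$ vectors from the start of that round. Multiplying the matrices of all rounds gives the stated sparsity.

At the end, let $\mathcal G$ consist of the open moderate indices, let $\mathcal H=\{i:x_i>\Lambda\}$, and let $\mathcal O$ contain the rest. Statements (a) and (b) are immediate. The indices in $\mathcal O$ are of three kinds.

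- Those with $x_i<\mu$ contribute at most $\mu n$.
- An index closed as the shorter member of a pair contributes at most the weight of that step. These contribute at most $W$ in total.
- An index closed because its group became too large contributes at most $\Lambda$. Its group was formed by at least $L$ steps, of total weight at least $L\mu\ge\Lambda$. Distinct such groups are disjoint, so these indices also contribute at most $W$.

Since $W\le\mu n$, statement (c) follows. ∎

### 3.3 Absorbing the large components

The set $\mathcal H$ is small, but it may carry most of the variance, and we have no control over its correlations. We now rotate each of its vectors against an average of many vectors from $\mathcal G$. Each of those vectors changes only slightly, yet together they nearly determine the large one.

**Lemma 3.3.** *Let $0<\tau,\delta\le1/2$ and $\sum_{i=1}^n\|b_i\|^2=n$. Suppose that $e(b,F)\le\tau n$ implies $\dim F\ge\tau^2n$. Then there are an orthogonal matrix $\tilde U$ and a set $\mathcal G$ such that, with $b''=b\tilde U$:*

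*(a) the columns of $\tilde U$ are $\exp\big(C\log^2(1/(\tau\delta))/(\tau\delta^2)\big)$-sparse;*

*(b) the vectors $b_i''$, $i\in\mathcal G$, are nonzero and have pairwise cosines at most $\delta$ in absolute value;*

*(c) their span $F$ satisfies $e(b,F)\le\tau n$.*

*Proof.* Apply Lemma 3.2 with
$$
\sigma=\frac\delta2,\qquad \mu=\frac\tau6,\qquad \Lambda=\frac{2M}{\tau^2},\qquad\text{where}\quad \Lambda_0=\frac4{\tau^3},\quad M=\Big\lceil\frac{256\Lambda_0}{\mu\delta^2}\Big\rceil .
$$
The squared lengths in $\mathcal O$ sum to at most $\tau n/2$. By (1) and the hypothesis, applied to the span of the other vectors, $|\mathcal G|+|\mathcal H|\ge\tau^2n$.

At most $\tau^2n/2$ indices have $\|b_i'\|^2>2/\tau^2$, and these include all of $\mathcal H$. Thus at least $\tau^2n/2$ indices of $\mathcal G$ have $\|b_i'\|^2\le2/\tau^2$. Since $M|\mathcal H|\le Mn/\Lambda=\tau^2n/2$, we can give each $h\in\mathcal H$ a set $I_h$ of $M$ such indices, with the sets disjoint.

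By averaging over signs, choose $s_j=\pm1$ so that
$$
u_h=M^{-1/2}\sum_{j\in I_h}s_jb_j'\qquad\text{satisfies}\qquad\|u_h\|^2\le2/\tau^2 .
$$
Put $f_h=M^{-1/2}\sum_{j\in I_h}s_je_j$. Define $\varphi_h\in(0,\pi/2)$ by $\sin^2\varphi_h=\Lambda_0/\|b_h'\|^2$, which is possible because $\Lambda\ge\Lambda_0$. Let $U_h$ be the rotation in the plane of $f_h$ and $e_h$ that sends $f_h$ to $\cos\varphi_h\,f_h+\sin\varphi_h\,e_h$.

These rotations act on disjoint sets of coordinates. Set $\tilde U=U\prod_hU_h$. Its columns are $(M+1)(2L)^T$-sparse. Since $M,L\le C\tau^{-7}\delta^{-2}$ and $T\le C\log(1/(\tau\delta))/(\tau\delta^2)$, statement (a) holds.

The only vectors that change are
$$
b_j''=b_j'+\frac{s_j}{\sqrt M}\big((\cos\varphi_h-1)u_h+\sin\varphi_h\,b_h'\big)\quad(j\in I_h),
\qquad
b_h''=\cos\varphi_h\,b_h'-\sin\varphi_h\,u_h .
$$
Because $\|u_h\|^2\le\Lambda_0$, every $j\in\mathcal G$ satisfies
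$$
\|b_j''-b_j'\|\le2\sqrt{\Lambda_0/M}\le\delta\sqrt\mu/8\le\delta\|b_j'\|/8 .
$$
Hence $b_j''\ne0$, and the corresponding unit vector moves by at most $\delta/4$. Each cosine changes by at most $\delta/2$, which proves (b).

The space $F$ contains
$$
y_h=M^{-1/2}\sum_{j\in I_h}s_jb_j''=\cos\varphi_h\,u_h+\sin\varphi_h\,b_h' .
$$
Moreover $b_h''-\cot\varphi_h\,y_h=-u_h/\sin\varphi_h$. It follows that
$$
\operatorname{dist}(b_h'',F)^2\le\frac{2}{\tau^2}\cdot\frac{\|b_h'\|^2}{\Lambda_0}=\frac\tau2\|b_h'\|^2 .
$$
Thus $\mathcal H$ and $\mathcal O$ each contribute at most $\tau n/2$ to $e(b'',F)$, and $\mathcal G$ contributes nothing. Identity (1) gives (c). ∎

**Proof of Theorem 2.1.** Normalize $\operatorname{Tr}\Sigma=1$ and apply Lemma 3.1. After multiplication by a common scalar, the vectors $b_i$ satisfy the hypotheses of Lemma 3.3 with $\tau=\varepsilon^2/1280$. Let $V$ consist of the columns of $[w_1,\dots,w_n]\tilde U$ indexed by $\mathcal G$.

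These columns are orthonormal, and there are at most $n\le Cr/\varepsilon^3$ of them. Each has at most twice as many nonzero entries as a column of $\tilde U$. By Lemma 3.3(a) and (b), $V$ is $(K,\delta)$-admissible. By Lemma 3.3(c), the span of its components satisfies (4). Lemma 3.1 and (3) now give $\operatorname{ev}(V)\ge\operatorname{ev}_r-\varepsilon$. ∎

## 4 Lower bounds

The hard instances consist of independent noise and a small number of random factors. To be nearly uncorrelated, most components must nearly cancel the factors. Individual sparse vectors can do this easily. We show that sparse orthonormal systems are too few in number for any large one to do so.

### 4.1 Supports of sparse orthonormal systems

Let $v_1,\dots,v_N\in\mathbb R^p$ be orthonormal and $K$-sparse, with supports $S_1,\dots,S_N$. Their *support graph* $\Gamma$ has vertices $1,\dots,p$, and joins two vertices when they lie in a common support. Our first lemma uses the argument behind Kraft's inequality and Hansel's lemma [11].

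**Lemma 4.1.** *The graph $\Gamma$ has maximum degree at most $K2^{K}$.*

*Proof.* Consider the vectors whose supports contain a coordinate $a$, with signs chosen so that this entry is positive. Assign independent uniform signs to the other coordinates. Each vector agrees with these signs on the rest of its support with probability at least $2^{1-K}$. Two vectors that both agree would have a positive inner product, so these events are disjoint. Hence $a$ lies in at most $2^{K-1}$ supports. ∎

Call a subgraph $\Gamma'\subseteq\Gamma$ *closed* if $ab,bc\in\Gamma'$ and $ac\in\Gamma$ imply $ac\in\Gamma'$. The *closure* of an edge set is the smallest closed subgraph that contains it. Counting the edges needed to generate $\Gamma$ is a finite analogue of the cost of an equivalence relation [10].

**Lemma 4.2.** *The graph $\Gamma$ is the closure of at most $p(3\log K+2)$ edges.*

*Proof.* A closed subgraph $\Gamma'$ partitions each $S_j$ into cliques with no edges between them. Call these cliques *pieces*. Let $n_j$ be their number, and put $X=\sum_jn_j$. For a piece $P$ of $S_j$, let $v_{j,P}$ be the restriction of $v_j$ to $P$. Let $m_{jk}$ count the pieces $P$ of $S_j$ with $v_{j,P}^Tv_k\ne0$.

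If $P\cap S_k$ is nonempty, it lies in a single piece of $S_k$. Thus $v_{j,P}$ is orthogonal to the restrictions of $v_k$ to all other pieces. It follows that the Gram matrix of the $X$ normalized vectors $v_{j,P}$ has exactly $\sum_{j,k}m_{jk}$ nonzero entries. This matrix has trace $X$, rank at most $p$, and entries bounded by one. The Cauchy–Schwarz inequality for its eigenvalues gives
$$
\sum_{j,k}m_{jk}\ge X^2/p . \tag{10}
$$

Join the pieces of $S_k$ by $n_k-1$ edges and take the closure. This merges all pieces of $S_j$ that meet $S_k$, so it lowers $X$ by at least
$$
g_k=\sum_j\max\{m_{jk}-1,0\}.
$$
For $j\ne k$, orthogonality gives $\sum_Pv_{j,P}^Tv_k=0$, and hence $m_{jk}\ne1$. If $X\ge2p$, then (10) and $N\le p$ yield
$$
\sum_kg_k\ge\frac12\Big(\sum_{j,k}m_{jk}-N\Big)\ge\frac{3X^2}{8p}.
$$
Since $\sum_kn_k=X$, some $k$ has $g_k\ge3n_kX/(8p)$. For this $k$, adding fewer than $n_k$ edges lowers $\log X$ by at least $3n_k/(8p)$.

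Start from the graph with no edges and repeat this step while $X\ge2p$. Throughout, $N\le X\le KN$, so at most $(8p/3)\log K$ edges are added. Once $X<2p$, fewer than $2p$ further edges join all remaining pieces. ∎

**Lemma 4.3.** *Fix an integer $K\ge1$. For sufficiently large $p$, there is a family $\mathcal F$ of $K$-sparse orthonormal systems in $\mathbb R^p$ with*
$$
\log|\mathcal F|\le(6\log K+5)\,p\log p
$$
*and the following property. Every $K$-sparse orthonormal system can be matched, vector by vector, with a member of $\mathcal F$ of the same size, to within $1/10$ in the $\ell_1$ norm.*

*Proof.* Put $D=K2^K$. There are at most $p^{2p(3\log K+2)}$ choices for the edges in Lemma 4.2. Given these edges, reconstruct $\Gamma$ as follows. Repeatedly take the first untested pair of vertices with a common neighbour in the current graph, ask whether it is an edge of $\Gamma$, and add it if so. By Lemma 4.1, at most $pD^2$ questions are asked. Hence the number of support graphs is at most
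$$
\exp\big((6\log K+4)p\log p+pD^2\big).
$$

Define the *type* of a vector to be its support together with its entries rounded down to multiples of $1/(10K)$. Vectors of the same type are within $1/10$ in $\ell_1$. In particular, orthonormal vectors have distinct types.

A given graph allows at most $p2^D(20K+1)^K$ types, because a support consists of a vertex and some of its neighbours. It therefore allows at most $\exp(C_Kp)$ sets of types, where $C_K$ depends only on $K$. Choose one orthonormal system for each set of types that occurs. The stated bound holds once $\log p\ge D^2+C_K$. ∎

### 4.2 The price of exact orthogonality

We use two published results, with absolute constants $0<c_1,c_2\le1$.

**(HW)** Let $G$ be a $p\times d$ matrix with independent uniform entries $\pm d^{-1/2}$. If $V$ is fixed and has $N$ orthonormal columns, then
$$
\mathbb P\big(\|G^TV\|_F^2\le N/2\big)\le2\exp(-c_1Nd).
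$$
This is the Hanson–Wright inequality [17] for the projector $I_d\otimes VV^T$, which has rank $Nd$.

**(A)** If an $n\times n$ real matrix has unit diagonal and off-diagonal entries bounded in absolute value by $\beta$, where $n^{-1/2}\le\beta<1/4$, then its rank is at least $c_2\log n/(\beta^2\log(1/\beta))$. This is due to Alon [1].

**Proof of Theorem 2.2.** Put
$$
\beta=\frac{4\delta}\alpha,\qquad\gamma=\frac{c_2}{4\beta^2\log(1/\beta)},\qquad d=\lceil\gamma\log p\rceil .
$$
Choose $\delta_0$ so that $\beta\le\min\{\sqrt\delta,1/5\}$ and $c_1\alpha\gamma\ge40$ for all $\delta\le\delta_0$. Then
$$
\frac{c_2\alpha^2}{64\,\delta^2\log(1/\delta)}\le\gamma\le\frac1{128\,\delta^2\log(1/\delta)} . \tag{11}
$$
Take $c=c_1c_2/3072$, and let $K$ be the largest integer allowed in statement (a). By (11),
$$
6\log K+5\le c_1\alpha\gamma/4 . \tag{12}
$$
All these parameters except $d$ are now fixed, and $p$ is taken large. In particular $d<2\gamma\log p$.

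Apply (HW) to the members of $\mathcal F$ with at least $\alpha p/2$ vectors. By Lemma 4.3 and (12), the failure probabilities sum to at most $2\exp(-c_1\alpha pd/4)<1$. Fix a matrix $G$ for which each of these systems contains a vector $v$ with $\|G^Tv\|>1/\sqrt2$.

The rows of $G$ have unit length, so $\|G^T(v-v')\|\le\|v-v'\|_1$. Lemma 4.3, applied to subsystems, now gives:

$(\ast)$ In every $K$-sparse orthonormal system, fewer than $\alpha p/2$ vectors satisfy $\|G^Tv\|<1/2$.

Define the correlation matrix
$$
\Sigma=(1-\alpha)I+\alpha GG^T .
$$

*Statement (a).* Suppose that $V$ is $(K,\delta)$-admissible, has $N$ columns, and satisfies $\operatorname{ev}(V)\ge2\alpha$. All eigenvalues of $\Sigma$ are at least $1-\alpha$, and $\operatorname{ev}(V)\le\operatorname{ev}_N$. Thus $(1-\alpha)(p-N)\le(1-2\alpha)p$, which implies $N\ge\alpha p$.

By $(\ast)$, at least $\alpha p/2\ge\sqrt p$ of the vectors $y_i=G^TV_i\in\mathbb R^d$ have length at least $1/2$. For these indices,
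$$
V_i^T\Sigma V_i=1-\alpha+\alpha\|y_i\|^2\le4\|y_i\|^2,\qquad V_i^T\Sigma V_j=\alpha\,y_i^Ty_j\quad(i\ne j).
$$
Admissibility gives $|\cos(y_i,y_j)|\le\beta$. Applying (A) to the Gram matrix of the normalized $y_i$ yields $d\ge2\gamma\log p$, a contradiction.

*Statement (b).* Let $k=\lceil\delta^{-2}\rceil$, $\ell=\lceil\delta^{-1}\rceil$ and $q=\lceil\sqrt p\rceil$. A sum of $k$ rows of $G$ takes at most $(k+1)^d$ values. By (11) and $k+1\le\delta^{-3}$, for large $p$,
$$
d\log(k+1)\le6\gamma\log(1/\delta)\log p<\frac k3\log p\le\log\binom qk .
$$
Among any $q$ rows, two distinct $k$-subsets therefore have equal sums. The difference of their indicator vectors is a nonzero vector in $\ker G^T$. Adding $\ell$ such vectors with disjoint supports shows that any $\ell q$ coordinates support a $\{0,\pm1\}$-vector in $\ker G^T$ whose number of nonzero entries lies between $\ell$ and $K_0=2k\ell\le8\delta^{-3}$.

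Suppose that we have chosen $N<(1-\alpha)p$ linearly independent vectors of this kind, and that any two of their supports share at most one coordinate. Select $N$ coordinates on which these vectors remain linearly independent. More than $\alpha p$ coordinates are left.

The graph that joins coordinates in a common support has at most $pK_0^2/2$ edges. By Turán's theorem, the remaining coordinates contain an independent set of size at least $\alpha^2p/(K_0^2+1)\ge\ell q$. Choose the next vector on this set. It meets every earlier support at most once. It is nonzero and vanishes on the selected coordinates, so it lies outside the span of the earlier vectors.

Continue until $N\ge(1-\alpha)p$, and normalize the vectors to form $V$. Their pairwise inner products are at most $1/\ell\le\delta$ in absolute value. Since $\Sigma V=(1-\alpha)V$, these inner products are also the correlations. Finally, (2) gives
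$$
\operatorname{ev}(V)=(1-\alpha)N/p\ge1-2\alpha .\qquad∎
$$

### 4.3 The number of components

Theorem 2.1 uses more than $r$ components to compete with $r$ principal components. Some increase is necessary whenever the sparsity is independent of $r$, even without a bound on the correlations.

**Proposition 4.4.** *Fix $K\ge1$ and $0<\varepsilon\le1/10$. For sufficiently large $r$, there is a correlation matrix for which every $V$ with orthonormal $K$-sparse columns and $\operatorname{ev}(V)\ge\operatorname{ev}_r-\varepsilon$ has more than $r/(10\varepsilon)$ columns.*

*Proof.* Let the $p=r\lceil\varepsilon^{-2}\rceil$ rows of $G$ form a union of orthonormal bases of $\mathbb R^r$, with inner products between distinct rows at most $1/K$ in absolute value. For large $r$, independent uniformly random bases have this property by concentration on the sphere. Put $\Sigma=(I+GG^T)/2$. Since $G^TG=(p/r)I$, we have $\operatorname{ev}_r=(r+p)/(2p)$.

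Let $V$ have $N$ columns, and let $\nu_i$ be the eigenvalues of $V^TGG^TV$. At most $r$ of them are nonzero. Gershgorin's theorem gives $\|G^TV_i\|^2\le2$, so $\sum\nu_i\le2N$. By (2) and concavity,
$$
\operatorname{ev}(V)=\frac N{2p}+\frac{1+p/r}{2p}\sum_i\frac{\nu_i}{1+\nu_i}\le\frac N{2p}+\operatorname{ev}_r\,\frac{2N}{r+2N}.
$$
If $N\le r/(10\varepsilon)$, then
$$
\operatorname{ev}_r-\operatorname{ev}(V)\ge\frac r{2(r+2N)}-\frac N{2p}\ge\frac{5\varepsilon}3-\frac\varepsilon{20}>\varepsilon .\qquad∎
$$

## 5 Concluding remarks

Sparsity, exact orthogonality, small pairwise correlations and small least squares error can be achieved together for every covariance matrix. The sparsity required depends only on the tolerances. For a fixed error tolerance, its logarithm is $\delta^{-2}$ up to logarithmic factors.

These are worst-case results for large dimension. The bound in Theorem 2.1 is too large to settle a small instance such as the 13-variable Pitprops data. Also, the theorem controls correlations pair by pair. It does not make the correlation matrix close to the identity in operator norm, and the absorption step uses this freedom.

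Two questions remain open. First, we have not determined the dependence of the sparsity on $\varepsilon$, and our bounds on the number of components differ by a factor of order $\varepsilon^{-2}$. Second, Theorem 2.2(b) concerns only the hard instances. It would be useful to know whether nearly orthogonal loadings allow a sparsity polynomial in $1/\varepsilon$ and $1/\delta$ for every covariance matrix. That would be a general reason to relax the orthogonality constraint of [14] in the same way as its correlation constraint.

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18 (2009).

[2] E. Arıkan. Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Trans. Inform. Theory* 55 (2009).

[3] K. Benidis, Y. Sun, P. Babu and D. P. Palomar. Orthogonal sparse PCA and covariance estimation via Procrustes reformulation. arXiv:1602.03992.

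[4] J. Bourgain. On uniformly bounded basis in spaces of holomorphic functions. arXiv:1506.05694.

[5] G. Cao, L. R. Bachega and C. A. Bouman. The sparse matrix transform for covariance estimation and analysis of high dimensional signals. *IEEE Trans. Image Process.* 20 (2011).

[6] R. Cory-Wright and J. Pauphilet. Sparse PCA with multiple components. arXiv:2209.14790.

[7] R. Cory-Wright and J. Pauphilet. msPCA: an R package for sparse PCA with multiple components. arXiv:2607.05229.

[8] A. Del Pia and D. Zhou. Sparse PCA with overlapping supports: NP-hardness and an FPTAS. arXiv:2611.15810.

[9] A. Frieze, R. Kannan and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM* 51 (2004).

[10] D. Gaboriau. Coût des relations d'équivalence et des groupes. *Invent. Math.* 139 (2000).

[11] G. Hansel. Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. *C. R. Acad. Sci. Paris* 258 (1964).

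[12] I. T. Jolliffe. Rotation of principal components: choice of normalization constraints. *J. Appl. Stat.* 22 (1995).

[13] A. B. Lee, B. Nadler and L. Wasserman. Treelets: an adaptive multi-scale basis for sparse unordered data. *Ann. Appl. Stat.* 2 (2008).

[14] Z. Lu and Y. Zhang. An augmented Lagrangian approach for sparse principal component analysis. *Math. Program.* 135 (2012). Preprint, July 2009.

[15] M. Magdon-Ismail and C. Boutsidis. Optimal sparse linear encoders and sparse PCA. *Advances in Neural Information Processing Systems* 29 (2016).

[16] G. M. Merola. Sparse principal component analysis: a least squares approximation approach. arXiv:1406.1381.

[17] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18 (2013).

[18] H. Zou, T. Hastie and R. Tibshirani. Sparse principal component analysis. *J. Comput. Graph. Statist.* 15 (2006).
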